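# TWO-POINT AND FINITE-POINT INVERSE THEOREMS FOR THE FOURIER INTEGRAL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

If the bias of the Fourier integral (sinc kernel) estimate of a probability density is $O(\lambda^{-s})$ at two points, with $s>1$, then the density has a continuous version whose bias is $O(\lambda^{-(s-1)^2/(2s-1)})$ at every point. This exponent is best possible. The best exponent is also found for every finite set of two or more points, with or without a finite moment of given order. It depends on the set only through an exponent of rational approximation. The results are then applied to mean square errors.

*AMS subject classifications.* Primary 62G07; secondary 42A38, 41A27.

*Key words and phrases.* Density estimation, Fourier integral estimate, inverse theorems, irrationality exponent.

**1. Introduction.** Davis (1975) compared the Fourier integral estimate (F.I.E.) with $L^1$ kernel estimates one point at a time. For the usual nonnegative kernels the bias at $x$ is governed by $f''(x)$. Her bounds for the F.I.E. come instead from the characteristic function and are the same for every $x$. It is natural to ask whether this uniformity belongs to the bounds or to the estimate. If the F.I.E. converges quickly at a few points, how slowly can it converge at another?

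For a kernel of compact support, the rate at finitely many points says nothing about the rate elsewhere. For the F.I.E. it will be shown that two points already impose a rate on the whole line. Let $\lambda$ be the scaling parameter, and suppose only that the bias is $O(\lambda^{-s})$, $s>1$, at the given points. The density is then continuous, after a change on a null set, and the following bounds hold.

| Given points | Bias at every point |
|---|---|
| any two | $O(\lambda^{-(s-1)^2/(2s-1)})$ |
| three, with an irrational algebraic ratio of distances | $O(\lambda^{1-s+\varepsilon})$ for all $\varepsilon>0$ |
| almost any four | $O(\lambda^{1-s})$ |

None of the exponents can be improved. Formula (4.2) gives the best exponent for an arbitrary finite set of two or more points. The first exponent depends on the fact that a density is nonnegative: for integrable functions of variable sign, no exponent above $s/2-1$ is available.

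**2. The Fourier integral estimate.** Let $X_1,\dots,X_n$ be independent with density $f$ and characteristic function $\Phi$. The F.I.E. is

$$f^\lambda(x)=\frac1n\sum_{i=1}^n\frac{\sin\lambda(x-X_i)}{\pi(x-X_i)} .$$

With $A_x(t)=\operatorname{Re}(\Phi(t)e^{-itx})$, its expected value and bias are

$$S_\lambda f(x)=\pi^{-1}\int_0^\lambda A_x(t)\,dt,\qquad b_\lambda(x)=S_\lambda f(x)-f(x). \tag{2.1}$$

The operator $S_\lambda$ will also be applied to other real integrable functions.

Davis (1975) showed that the bias is $O(\lambda^{1-p})$ when $\Phi$ decreases algebraically of degree $p>1$. Further error bounds are given by Davis (1977), Ibragimov and Khas'minskii (1982), Hjort and Ushakov (1999), and Glad, Hjort and Ushakov (2007). These proceed from a global condition on $f$ or $\Phi$ to a rate. The classical inverse theorems (see Butzer and Nessel (1971)) go the other way, but start from a rate in norm.

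Two kinds of earlier work are closer to the present question. The first concerns trigonometric series (Zygmund (1959), Chapters VI and IX). The Cantor–Lebesgue and Denjoy–Lusin theorems draw global conclusions from a set of positive measure. Fatou and Lusin studied absolute convergence by composing the reflections about two points, an idea which also underlies (3.2) below. The second is the work of Gonzalez, Wang, Kakehi and Christensen (2023) on three snapshots of a wave. For an irrational ratio of time intervals, they show that compatible smooth snapshots always come from a smooth wave if and only if the ratio is not a Liouville number. The same small denominators occur in Section 4. These results do not give rates from finitely many points, and the author knows of no earlier theorem that does.

Let $Y$ be a finite set of at least two points. An affine change of variable multiplies $\lambda$ and the bias by constants, so it may be assumed that

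$$Y=\{0,\pi,\pi\theta_1,\dots,\pi\theta_m\},\qquad m\ge0 .$$

Throughout, $s>1$ and $q\ge0$ are real. Let $\mathcal F(Y,s,q)$ be the class of densities such that

$$\int|u|^qf(u)\,du<\infty\qquad\text{and}\qquad b_\lambda(y)=O(\lambda^{-s})\quad\text{for each }y\in Y .$$

For $q=0$ the first condition is no restriction. Put

$$\gamma=q+1,\qquad \alpha=\frac{\gamma}{\gamma+1},\qquad \beta=\frac{\gamma(s-1)}{s+\gamma(s-1)},\qquad \sigma_2=\beta(s-1),$$

and for $1\le Q\le N$ put

$$\Gamma(N,Q)=\max\{N^{-\sigma_2}/Q,\ (N^{1-s}/Q)^\alpha\}. \tag{2.2}$$

Both terms equal $N^{-s\beta}$ when $Q=N^\beta$. The first is the larger for smaller $Q$, and the second for larger $Q$.

One auxiliary function is fixed. It is an even, strictly positive, rapidly decreasing function

$$w(u)=\int\omega(t)e^{itu}\,dt,$$

where $\omega$ is real, even, smooth and supported in $[-\frac14,\frac14]$. One may take $w=w_0^2*w_0^2$, where $w_0\ne0$ is real and even and has a smooth transform supported in $[-\frac18,\frac18]$. The letters $C$ and $c$ denote positive constants.

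**3. Rate of convergence of the bias, given two points.** In this section and the next, $f\in\mathcal F(Y,s,q)$ and $x$ ranges over a bounded set. Constants may depend on that set and on $f,Y,s,q$.

For an interval $I$ let $V_I(\psi)=\sup_I|\psi|+\int_I|\psi'|$, so that $V_I(\psi_1\psi_2)\le V_I(\psi_1)V_I(\psi_2)$. Let $k$ be an integer, $I\subset[k-1,k+1]$ and $y\in Y$. Since $A_y$ is even and bounded, (2.1) and integration by parts give

$$\Big|\int_IA_y\psi\Big|\le C(1+|k|)^{-s}V_I(\psi). \tag{3.1}$$

The identity $i\Phi(t)\sin ty=e^{ity}A_0(t)-A_y(t)$ then gives

$$\Big|\int_I\Phi(t)\sin(ty)\,\psi(t)\,dt\Big|\le C(1+|k|)^{-s}V_I(\psi). \tag{3.2}$$

With $y=\pi$ this controls $\Phi$ except near the integers. Write $I_k=[k-\frac34,k+\frac34]$.

LEMMA 3.1. *If $k\ge1$ and $I\subset I_k$, then $|\int_I\Phi\psi|\le Ck^{-\alpha s}V_I(\psi)$.*

PROOF. By integration by parts it is enough to treat $\psi=1$, for all $I$. Let $\rho=\frac14k^{-s/(q+2)}$. Then $k^{-s}/\rho$ and $\rho^{q+1}$ are both constant multiples of $k^{-\alpha s}$. If $|t-k|\ge\rho$ on $I$, then $V_I(1/\sin\pi t)\le C/\rho$, and (3.2) gives the result.

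By Taylor's theorem and the moment condition, there is a polynomial $P$ of degree at most $q$ with $|\Phi-P|\le C\rho^q$ on $[k-2\rho,k+2\rho]$. By the case already treated, the polynomial $\int_{k+\rho}^tP$ is $O(\rho^{q+1})$ on $[k+\rho,k+2\rho]$. All norms on polynomials of bounded degree are equivalent, so after rescaling the same bound holds on $[k-2\rho,k+2\rho]$. This proves the result for $I\subset[k-\rho,k+\rho]$. A general $I$ is a union of at most three intervals of the two kinds. ∎

Choose a smooth function $\Lambda$ supported in $(-\frac34,\frac34)$ with $\sum_k\Lambda(t-k)=1$, and put

$$c_k=\int\Phi(t)e^{-itx}\Lambda(t-k)\,dt .$$

Summing the bounds of Lemma 3.1 would give only the exponent $\alpha s-1$. To do better, $f$ is compared with an average of its distant translates. That average is nonnegative, and so is at most twice its even part, which is controlled by the bias at the origin. The parameter $Q$ in the next lemma is needed in Section 4.

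LEMMA 3.2. *If $1\le Q\le N$ are integers and $J\subset[N/4,N]$ is an interval, then*

$$\Big|\sum_{k\in J,\ Q\mid k}c_k\Big|\le C\,\Gamma(N,Q).$$

PROOF. *Averaging.* For an integer $R\ge1$ let $p_j=R^{-1}(1-|j-2R|/R)_+$ and

$$M(t)=\sum_jp_je^{-2\pi ijt}=e^{-4\pi iRt}\Big(\frac{\sin\pi Rt}{R\sin\pi t}\Big)^2 .$$

This function has period 1, and $M(0)=1$. For $|t|\le\frac12$,

$$|M(t)|+R^{-1}|M'(t)|\le C(1+R|t|)^{-2},\qquad |M''(t)|\le CR^2 .$$

On that interval, therefore, $(1-M(t))/\sin\pi t$ is $O(R)$ and has derivative $O(\min(R^2,t^{-2}))$. Hence on intervals of length at most 2,

$$V_I(M)\le C,\qquad V_I\big((1-M)/\sin\pi t\big)\le CR .$$

Let $c_k'=\int\Phi(t)e^{-itx}M(t)\Lambda(t-k)\,dt$. By (3.2) with $y=\pi$,

$$|c_k-c_k'|\le CRk^{-s},\qquad k\ge1. \tag{3.3}$$

*Positivity.* Let $v(u)=\int\Lambda(t)e^{itu}dt$. Convolving $w$ with a large multiple of $\sup_{|z|\le1}|v(u+z)|$ gives a rapidly decreasing function $\tilde v\ge|v|$. It has the form $\tilde v(u)=\int\tilde\Lambda(t)e^{itu}dt$, with $\tilde\Lambda$ smooth and supported in $[-\frac14,\frac14]$. Put

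$$g(u)=f(x+u)\sum_jp_jv(u-2\pi j),$$

$$G(u)=\big(f(x+u)+f(-x-u)\big)\sum_jp_j\tilde v(u-2\pi j).$$

Since $f\ge0$, it follows that $|g|\le G$. By Fubini's theorem, $\int g(u)e^{iku}du=c_k'$ and

$$d_k:=\int G(u)e^{iku}du=2\int A_0(t)e^{-itx}M(t)\tilde\Lambda(t-k)\,dt .$$

Thus $|d_k|\le C(1+|k|)^{-s}$ by (3.1). Also $p_j\le R^{-\gamma}|j|^q$, so that

$$\sum_jp_j\tilde v(u-2\pi j)\le CR^{-\gamma}(1+|u|)^q,$$

and therefore $|d_k|\le\int G\le CR^{-\gamma}$. Write $\gamma'=\gamma(s-1)/s$, so that $\beta=\gamma'/(\gamma'+1)$. Then

$$\sum_{Q\mid k}|d_k|\le CR^{-\gamma}+C\int_0^\infty\min\{R^{-\gamma},(tQ)^{-s}\}\,dt\le C(R^{-\gamma}+R^{-\gamma'}/Q). \tag{3.4}$$

The periodic function $g_Q(u)=(2\pi/Q)\sum_jg(u+2\pi j/Q)$ has Fourier series $\sum_{Q\mid k}c_k'e^{-iku}$. The function $G_Q$ formed in the same way from $G$ has Fourier series $\sum_{Q\mid k}d_ke^{-iku}$. Since $|g_Q|\le G_Q$, the right side of (3.4) bounds $|g_Q|$ almost everywhere.

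Integrate $g_Q$ against a modulated Fejér kernel and use (3.3). For integers $j_0$ and $1\le\ell\le N/Q$ this gives

$$\Big|\sum_j\Big(1-\frac{|j-j_0|}{\ell}\Big)_+c_{jQ}\Big|\le C\big(\ell N^{-s}R+R^{-\gamma}+R^{-\gamma'}/Q\big), \tag{3.5}$$

provided that $jQ\ge N/4$ wherever the weight is nonzero. The numbers $(\ell N^{-s})^{-1/(\gamma+1)}$ and $(Q\ell N^{-s})^{-1/(\gamma'+1)}$ are at least 1. Take for $R$ the larger of them, rounded up. The right side of (3.5) is then at most $C\Psi(\ell)$, where

$$\Psi(\ell)=(\ell N^{-s})^\alpha+(Q\ell N^{-s})^\beta/Q .$$

*Removal of the weights.* Let $\Delta_\ell(j)=(1-|j-\ell|/\ell)_+$ and $r_\ell(j)=\min(1,j_+/\ell)$. Then $r_\ell-r_{2\ell}=\frac12\Delta_\ell$ and $r_\ell(j)-r_\ell(j-\ell)=\Delta_\ell(j)$. If $\ell$ is a power of 2, the indicator of $\{1,\dots,\ell\}$ is therefore

$$r_1(j)-r_1(j-\ell)=\Delta_\ell(j)+\tfrac12\sum_{i=1,2,4,\dots,\ell/2}\big(\Delta_i(j)-\Delta_i(j-\ell)\big).$$

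Each weight on the right vanishes for $j\le0$. So the sum of $c_k$ over $\ell$ consecutive multiples of $Q$ in $J$ is at most $C(\Psi(1)+\Psi(2)+\Psi(4)+\dots+\Psi(\ell))\le C\Psi(\ell)$ in modulus. The number of multiples of $Q$ in $J$ is at most $N/Q$. Writing this number in binary gives the bound $C\Psi(N/Q)\le C\Gamma(N,Q)$. ∎

THEOREM 3.3. (*Two-point theorem.*) *Let $s>1$ and $q\ge0$. Let $f$ be a density with a finite absolute moment of order $q$, and suppose that the bias of the* F.I.E. *is $O(\lambda^{-s})$ at two distinct points. Then $f$ has a continuous version, and for this version*

$$b_\lambda(x)=O(\lambda^{-\sigma_2}),\qquad \sigma_2=\frac{(q+1)(s-1)^2}{s+(q+1)(s-1)},$$

*uniformly on bounded sets. With no moment condition, $\sigma_2=(s-1)^2/(2s-1)$.*

PROOF. Let $\lambda$ be large, let $\lambda\le\lambda'\le2\lambda$, and let $N=\lfloor3\lambda\rfloor$. Then

$$\pi\big(S_{\lambda'}f(x)-S_\lambda f(x)\big)=\operatorname{Re}\sum_{N/4\le k\le N}\int_\lambda^{\lambda'}\Phi(t)e^{-itx}\Lambda(t-k)\,dt. \tag{3.6}$$

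The terms with $I_k\subset[\lambda,\lambda']$ are consecutive and equal $c_k$. At most four other terms are nonzero, and by Lemma 3.1 each is $O(N^{-\alpha s})$. Now $N^{-\alpha s}\le\Gamma(N,Q)$ for all $Q\le N$, and $\Gamma(N,1)=N^{-\sigma_2}$. So Lemma 3.2 shows that (3.6) is $O(\lambda^{-\sigma_2})$.

Adding these bounds over $\lambda,2\lambda,4\lambda,\dots$ shows that $S_\lambda f$ converges at the stated rate, uniformly on bounded sets, to a continuous function. The Fejér means $\lambda^{-1}\int_0^\lambda S_tf\,dt$ converge to $f$ in $L^1$, so the limit is a version of $f$. ∎

The continuous version is used from now on. It has the same values on $Y$ as the original one.

**4. Rate of convergence of the bias, given a finite set.** Further points help at those integers $k$ where the sines in (3.2) are not all small. Let

$$\delta_k=\max_{j\le m}\operatorname{dist}(k\theta_j,\mathbb Z),$$

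with $\delta_k=0$ if $m=0$, and with the convention $1/0=\infty$. The *type* of $Y$ is

$$\mu=\sup\{\nu:\ \delta_k<k^{1-\nu}\text{ for infinitely many }k\ge1\}.$$

For two points, and whenever all $\theta_j$ are rational, $\mu=\infty$. For three points with $\theta_1$ irrational, $\mu$ is the irrationality exponent of $\theta_1$. This can be any value in $[2,\infty]$, and it is 2 if $\theta_1$ is algebraic (Roth (1955)). For $m\ge1$, Dirichlet's theorem and the Borel–Cantelli lemma give $\mu=1+1/m$ for almost all $(\theta_1,\dots,\theta_m)$.

For $1\le\nu<\infty$ put

$$e(\nu)=\min_{0\le\xi\le1}\max\big\{s-(\nu-1)\xi,\ \min[\sigma_2+\xi,\ \alpha(s-1+\xi)]\big\}. \tag{4.1}$$

The first function of $\xi$ is nonincreasing and starts above the second, which is increasing. The minimum is thus attained where they cross, or at $\xi=1$ if they cross later. Solving for the crossing shows that $\sigma(\mu):=\min\{s-1,e(\mu)\}$ is

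$$\sigma(\mu)=\min\Big\{s-1,\ \max\Big(s+1-\mu,\ \min\Big[\sigma_2+\frac{s-\sigma_2}{\mu},\ \frac{\alpha(\mu(s-1)+1)}{\mu-1+\alpha}\Big]\Big)\Big\}. \tag{4.2}$$

With $e(\infty)=\sigma(\infty)=\sigma_2$, both functions are continuous on $[1,\infty]$. For $\mu\le2$, $\sigma(\mu)=s-1$.

LEMMA 4.1. *If $k\ge1$, $\delta_k>0$ and $I\subset I_k$, then $|\int_I\Phi\psi|\le Ck^{-s}\delta_k^{-1}V_I(\psi)$.*

PROOF. Let $D(t)=\sum_{y\in Y}\sin^2ty$. On $I_k$, $|\sin\pi t|\ge c|t-k|$, and for a suitable $j$, $|\sin\pi\theta_jt|\ge2\delta_k-C|t-k|$. Hence $D^{1/2}\ge c(\delta_k+|t-k|)$. The functions $\psi_y(t)=\sin(ty)/D(t)$ satisfy $|\psi_y|\le D^{-1/2}$ and $|\psi_y'|\le C/D$, so $V_I(\psi_y)\le C/\delta_k$. Since $\sum_y\psi_y(t)\sin ty=1$, the result follows from (3.2). ∎

The next lemma is of a standard kind; see Beresnevich, Haynes and Velani (2020) for such sums. A proof is included for the form needed here.

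LEMMA 4.2. *For each integer $N\ge2$, at least one of the following holds.*

(a) $\sum_{1\le k\le N}\delta_k^{-1}\le CN\log N$.

(b) *There is an integer $Q\le N$ such that $\sum_{1\le k\le N,\ Q\nmid k}\delta_k^{-1}\le CN\log N$, and $\delta_{iQ}=i\delta_Q$ for $1\le i\le N/Q$.*

PROOF. Let $Q$ be the least integer in $[1,N]$ at which $\delta_k$ is smallest. Let $z_k=(k,l_1,\dots,l_m)$, where $l_j$ is an integer nearest to $k\theta_j$. For $r\ge\delta_Q$ let $Z=\{1\le k\le N:\delta_k\le r\}$.

Suppose first that the $z_k$, $k\in Z$, are all proportional. They are then multiples of one primitive integer vector, with first coordinate $Q'>0$, say. Since $Q'\le Q$ and $\delta_{Q'}\le\delta_QQ'/Q$, that vector is $z_Q$. Thus $Z$ consists of multiples $iQ$ with $\delta_{iQ}=i\delta_Q$, and $\#Z\le r/\delta_Q$ if $\delta_Q>0$.

Otherwise, for some $j$, two of the points $(k,l_j)$, $k\in Z$, are linearly independent. The parallelogram $|u|\le N$, $|u\theta_j-v|\le r$ has area $4Nr$. It contains at least $2\#Z+1$ lattice points, not all on a line. By Pick's theorem their convex hull has area at least $\#Z-\frac12$, so $\#Z\le8Nr$.

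It follows that the $i$th smallest of the $\delta_k$ with $k\le N$ and $Q\nmid k$ is at least $i/(8N)$. This gives the inequality in (b). If $\delta_Q\le1/(2N)$, then $i\delta_Q\le\frac12$ for $i\le N$, and the rest of (b) holds. If $\delta_Q>1/(2N)$, then $\#Z\le8Nr$ in both cases, and (a) holds. ∎

THEOREM 4.3. *Let $s>1$ and $q\ge0$, let $Y$ have type $\mu$, and let $f\in\mathcal F(Y,s,q)$.*

(i) *For every $\tau<\sigma(\mu)$, $b_\lambda(x)=O(\lambda^{-\tau})$ uniformly on bounded sets.*

(ii) *If $\mu<2$, then $b_\lambda(x)=O(\lambda^{1-s})$ uniformly on bounded sets.*

(iii) *The density $f$ has continuous derivatives of all orders less than $\sigma(\mu)$.*

PROOF. Put

$$U(N,Q)=\min\{N^{-s}/\delta_Q,\ \Gamma(N,Q)\}.$$

By Lemma 4.1 the $k$th term of (3.6) is at most $CN^{-s}/\delta_k$ in modulus. In case (a) of Lemma 4.2, the whole sum is therefore $O(N^{1-s}\log N)$. In case (b), this bound holds for the terms with $Q\nmid k$. The remaining terms contribute at most

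$$CN^{-s}\sum_{N/(4Q)\le i\le N/Q}(i\delta_Q)^{-1}\le CN^{-s}/\delta_Q .$$

By Lemmas 3.1 and 3.2 they also contribute at most $C\Gamma(N,Q)$. Thus

$$|S_{\lambda'}f(x)-S_\lambda f(x)|\le C\Big(N^{1-s}\log N+\max_{Q\le N}U(N,Q)\Big). \tag{4.3}$$

For $\mu=\infty$, part (i) is contained in Theorem 3.3. Otherwise no $\delta_k$ vanishes, and for any $\nu>\mu$ there is a $c$ with $\delta_k\ge ck^{1-\nu}$ for all $k\ge1$. Writing $Q=N^\xi$ and using (4.1) gives $U(N,Q)\le CN^{-e(\nu)}$. Part (i) follows on taking $\nu$ close to $\mu$ and adding (4.3) over $\lambda,2\lambda,4\lambda,\dots$.

For (ii) take $\mu<\nu<2$. Among any $i\ge2$ integers in $[1,N]$, two differ by at most $N/(i-1)$, and $\delta_{k-k'}\le\delta_k+\delta_{k'}$. So the $i$th smallest of $\delta_1,\dots,\delta_N$ is at least $c(i/N)^{\nu-1}$; this is also true for $i=1$. Hence $\sum_{k\le N}\delta_k^{-1}\le CN$, and (3.6) is $O(\lambda^{1-s})$.

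For (iii) let $j<\tau<\sigma(\mu)$. The function $H=S_{2\lambda}f-S_\lambda f$ is bounded by $\lambda$ on the line and is $O(\lambda^{-\tau})$ on bounded sets. Also $H=H*\lambda\Theta(\lambda\,\cdot)$, where $\Theta$ has a smooth compactly supported transform equal to 1 on $[-2,2]$. Since $\Theta^{(j)}$ decreases rapidly, $H^{(j)}=O(\lambda^{j-\tau})$ on bounded sets. These bounds are summable over $\lambda=1,2,4,\dots$. ∎

Part (ii) gives, on bounded sets, the rate which Davis obtained from algebraic decrease of degree $s$. Her hypothesis on $\Phi$ is replaced by a rate at almost any four points.

**5. Densities with the slowest rates.** The examples are built from a long train of narrow oscillations, nearly antisymmetric about every point of $Y$. A train of wider bumps, or a single flat one, is added to make the sum nonnegative.

LEMMA 5.1. *Let $x$ be real and $0<\kappa\le1$. Let $Q$ and $\ell$ be positive integers with*

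$$|\sin Qx|\ge\kappa,\qquad \pi\delta_Q\le\kappa/2,\qquad \ell\ge2/\kappa,$$

*and put $N=\ell Q$. There are $R\ge1$ and $B_k,B_k'\ge0$ such that*

$$h(u)=w(u/R)\sum_{k\ge0}(B_k\cos kx\cos ku+B_k'\sin kx\sin ku)$$

*is nonnegative and satisfies*

(i) $\sum(B_k+B_k')\le C$ *and* $\int(1+|u|)^qh(u)\,du\le C$;

(ii) $|S_\lambda h(y)-h(y)|\le C\lambda^{-s}$ *for $\lambda\ge1$ and $y\in Y$*;

(iii) $\sum_{k>N}B_k'\sin^2kx\ge\frac38U(N,Q)$.

*The constant $C$ depends only on $Y,s,q,\kappa$.*

PROOF. Put $\Gamma=\Gamma(N,Q)$, $a=U(N,Q)\le1$ and $R=\Gamma N^s/\ell$. Then

$$a\delta_Q\le N^{-s},\qquad a/(\ell R)\le N^{-s}. \tag{5.1}$$

If $Q>N^\beta$, then (2.2) gives $R=(\ell N^{-s})^{-1/(\gamma+1)}\ge1$ and $\Gamma=R^{-\gamma}$. If $Q\le N^\beta$, put $L=N^\beta/Q$. Then $1\le L\le\ell$, $R=N^{(s-1)(1-\beta)}\ge1$, and

$$\Gamma/L=R^{-\gamma}=(LQ)^{-s}. \tag{5.2}$$

All coefficients not specified below are zero.

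*The sine terms.* Let $B_{jQ}'=a\chi_j/\ell$, where $\chi_j=(1-|j-2\ell|/\ell)_+$. Write

$$F(v)=\Big(\frac{\sin(\ell v/2)}{\ell\sin(v/2)}\Big)^2,\qquad v_\pm=Q(u\pm x).$$

Then

$$\sum_kB_k'\sin kx\sin ku=\tfrac a2\big[F(v_-)\cos2\ell v_--F(v_+)\cos2\ell v_+\big]. \tag{5.3}$$

At $u=x$ this is at least $\frac a2(1-(\ell\kappa)^{-2})\ge3a/8$. Since $B_k'=0$ for $k\le N$, (iii) holds.

*The cosine terms.* The modulus of (5.3) is at most $a$. If $Q>N^\beta$, take $B_0=a$, so that $h\ge0$. If $Q\le N^\beta$, take $B_{jQ}=11(a/L)e^{-j/L}$ for $j\ge0$. For $|v|\le\pi$, $F(v)\le11/(1+L^2v^2)$. Hence for all $v$, by Poisson summation,

$$F(v)\le\sum_{l}\frac{11}{1+L^2(v+2\pi l)^2}=\frac{11}L\Big(\frac12+\sum_{j\ge1}e^{-j/L}\cos jv\Big).$$

The cosine sum in $h$ thus dominates the modulus of (5.3), and again $h\ge0$.

In both cases, using (5.2) in the second,

$$\sum(B_k+B_k')\le Ca,\qquad B_0\le11R^{-\gamma},\qquad B_k\le Ck^{-s}\quad(k\ge1).$$

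The periodic factor of $h$ is nonnegative with mean $B_0$. Integrating period by period gives $\int(1+|u|)^qh\le CB_0R^{q+1}\le C$. This proves (i).

*The bias on $Y$.* Since $\omega$ is even,

$$w(u/R)\sin ku=\int\omega(t)\sin\big((k+t/R)u\big)\,dt, \tag{5.4}$$

and likewise for cosines. For $\lambda\ge1$, $S_\lambda$ restricts these integrals to $k+t/R\le\lambda$. Let $k_0$ be an integer nearest to $\lambda$. Then $h(y)-S_\lambda h(y)$ consists of the whole terms with $k>k_0$ and a part of the term $k_0$. Write $Qy=\pi l+\eta$, with $l$ an integer and $|\eta|\le\pi\delta_Q$.

Consider the sine terms. Only $j<3\ell$ occurs, and for such $j$,

$$|\sin((jQ+t/R)y)|\le C(\ell\delta_Q+1/R)$$

on the support of $\omega$. So the partial term is $O(N^{-s})$ by (5.1). The whole terms have sum

$$w(y/R)\,\frac a\ell\sum_{jQ>k_0}\chi_j\sin(j\eta)\,\sin\big(j(Qx+\pi l)\big).$$

The partial sums of the last factor are bounded by $C/\kappa$. The sequence $\chi_j\sin j\eta$ has finite support and total variation $O(\ell\delta_Q)$. Summation by parts gives the bound $Ca\delta_Q\le CN^{-s}$. The sine terms contribute nothing when $\lambda\ge3N$, so their contribution is $O(\lambda^{-s})$ for all $\lambda\ge1$.

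Consider the cosine terms. The partial term is $O(k_0^{-s})$. Since $|\sin Q(x\pm y)|\ge\kappa/2$, the partial sums of $\cos jQx\cos jQy$ are bounded by $C/\kappa$. The sequence $B_{jQ}$ is nonincreasing, so summation by parts bounds the whole terms by $Ck_0^{-s}$. As $k_0\ge\lambda/2$, (ii) follows. ∎

These functions can be superposed without cancellation. Fix $x$ and $\kappa$, and let $h_i$ correspond to pairs $(N_i,Q_i)$ with $N_i\to\infty$. Let $\zeta_i>0$ be summable, and let $f$ be the density proportional to $\sum\zeta_ih_i$. By (i) the series converges uniformly and in $L^1$. By (i) and (ii), $f\in\mathcal F(Y,s,q)$.

At $\lambda=N_i+\frac12$ no term (5.4) is divided. Every whole term is nonnegative at $u=x$, and $\inf_{R\ge1}w(x/R)>0$. So (iii) gives

$$|b_{N_i+1/2}(x)|\ge c\,\zeta_i\,U(N_i,Q_i). \tag{5.5}$$

THEOREM 5.2. *Let $s>1$ and $q\ge0$, and let $Y$ have type $\mu$.*

(i) *Let $Y=\{0,\pi\}$, let $x\notin\pi\mathbb Z$, and let $\varepsilon(\lambda)>0$ tend to zero. For some $f\in\mathcal F(Y,s,q)$, $b_\lambda(x)$ is not $O(\varepsilon(\lambda)\lambda^{-\sigma_2})$.*

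(ii) *For every $x$ there is a density with all moments finite whose bias is $O(\lambda^{-s})$ at every $y\ne x$ and is of exact order $\lambda^{1-s}$ at $x$.*

(iii) *For almost every $x$ there is an $f\in\mathcal F(Y,s,q)$ such that $b_\lambda(x)$ is not $O(\lambda^{-\tau})$ for any $\tau>\sigma(\mu)$.*

PROOF. For (i) take $Q_i=1$ and $\kappa=|\sin x|$, so that $U(N_i,1)=N_i^{-\sigma_2}$. Choose large $N_i$ with $\varepsilon(N_i+\frac12)\le4^{-i}$, and use (5.5) with $\zeta_i=2^{-i}$.

For (ii) take $\Phi(t)=e^{itx}(1+t^2)^{-s/2}$. This belongs to the difference of two independent gamma variables, shifted by $x$. Then

$$b_\lambda(y)=-\pi^{-1}\int_\lambda^\infty(1+t^2)^{-s/2}\cos t(x-y)\,dt ,$$

and both assertions follow, the first by integration by parts.

If $\sigma(\mu)=s-1$, then (iii) follows from (ii). Otherwise $\mu>2$ and $\sigma(\mu)=e(\mu)$. Choose $\nu_i\uparrow\mu$ with $2<\nu_i<\mu$, and increasing integers $Q_i$ with $\delta_{Q_i}<Q_i^{1-\nu_i}$. By the Cantor–Lebesgue theorem, $\sin Q_ix\to0$ only on a null set. For any other $x$, pass to a subsequence along which, for some $\kappa>0$,

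$$|\sin Q_ix|\ge\kappa,\qquad \pi\delta_{Q_i}\le\kappa/2,\qquad Q_i\ge2^i .$$

Let $\xi_i\in(0,1]$ attain the minimum in (4.1) for $\nu_i$. Put $\ell_i=\lceil(2/\kappa)Q_i^{1/\xi_i-1}\rceil$ and $N_i=\ell_iQ_i$. Then $Q_i^{1/\xi_i}\le N_i\le CQ_i^{1/\xi_i}$, and hence $U(N_i,Q_i)\ge cN_i^{-e(\nu_i)}$. Since $e(\nu_i)\to\sigma(\mu)$ and $N_i\ge2^i$, (5.5) with $\zeta_i=i^{-2}$ proves (iii). ∎

The construction also shows the part played by nonnegativity. Take $q=0$, $Y=\{0,\pi\}$ and $Q=1$. Omit the cosine terms, and use $a=N^{1-s/2}$ and $R=N^{s/2}$. Then (5.1) still holds, and by (5.3) the $L^1$ norm is $O(aR/N)=O(1)$. Superposition gives an integrable function of variable sign with rate $\lambda^{-s}$ at both points and with no exponent above $s/2-1$ at $x$. If $s<2$, its partial Fourier integrals at $x$ are unbounded.

**6. Comparison of the mean square errors.** The hypothesis on the bias concerns all real $\lambda$. It can be recovered from the mean square error along the one sequence $\lambda(n)$ that balances $\lambda^{-2s}$ against $\lambda/n$.

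THEOREM 6.1. *Let $s>1$, let $Y$ have type $\mu$, and let $f$ have a finite absolute moment of order $q\ge0$. Let $\lambda(n)=n^{1/(2s+1)}$. The mean square error of the* F.I.E. *is $O(n^{-2s/(2s+1)})$ at each point of $Y$ if and only if $f\in\mathcal F(Y,s,q)$. In that case the following hold uniformly on bounded sets, for the continuous version of $f$ and for $0<\tau<\sigma(\mu)$.*

(i) *With the same $\lambda(n)$, the mean square error is $O(n^{-2\tau/(2s+1)})$.*

(ii) *With scaling parameter $n^{1/(2\tau+1)}$, it is $O(n^{-2\tau/(2\tau+1)})$.*

*The value $\tau=\sigma(\mu)$ is allowed if $\mu<2$ or $\mu=\infty$. For almost every $x$ there is an $f\in\mathcal F(Y,s,q)$ for which* (i) *fails at $x$ for all $\tau>\sigma(\mu)$.*

PROOF. By (2.1), $|b_\lambda(x)-b_{\lambda'}(x)|\le|\lambda-\lambda'|/\pi$. Also $\lambda(n+1)-\lambda(n)=O(\lambda(n)^{-2s})$. So for $0<\tau\le s$, the bias at a point is $O(\lambda^{-\tau})$ along $\lambda(n)$ if and only if it is $O(\lambda^{-\tau})$ through all real $\lambda$. The stated mean square error on $Y$ therefore implies $f\in\mathcal F(Y,s,q)$.

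Conversely, a member of this class is locally bounded by Theorem 3.3. On splitting the integral at $|x-u|=1$,

$$\operatorname{Var}f^\lambda(x)\le\frac1n\int\frac{\sin^2\lambda(x-u)}{\pi^2(x-u)^2}f(u)\,du\le\frac{C\lambda}n$$

for $\lambda\ge1$ and bounded $x$. This proves the converse. With Theorems 3.3 and 4.3 it also proves (i), (ii) and the endpoint cases. The last assertion follows from Theorem 5.2(iii) and the first paragraph. ∎

Suppose now that $\sigma(\mu)>2$. Then $f''$ is continuous, and by (ii) the F.I.E. attains mean square error $o(n^{-4/5})$ at every point. With a bounded, even, nonnegative kernel of compact support, the best order is $n^{-4/5}$ wherever $f(x)f''(x)\ne0$ (Parzen (1962)). Thus a sufficiently good rate at a few points decides Davis's comparison in favor of the F.I.E. at all such $x$. With no moment condition, $s>3+\sqrt6$ is enough at any two points, and $s>3$ is enough at three points of type 2.

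EXAMPLES.

(i) Let $f$ have no continuous version, as for the exponential or uniform density. By Theorem 3.3 there is at most one point on the line at which the bias is $O(\lambda^{-s})$ for some $s>1$. The exceptional point can occur. Let

$$f(u)=\pi^{-1}(\sin u/u)^2(1+\psi(u)),$$

where $\psi$ is any odd measurable function with $|\psi|\le1$. Then $b_\lambda(0)=0$ for all $\lambda\ge2$, however rough $\psi$ may be. One point is therefore not enough in Theorem 3.3.

(ii) Let $s=3$ and $q=0$. Formula (4.2) has four ranges.

| Type | $\sigma(\mu)$ |
|---|---|
| $\mu\le2$ | $2$ |
| $2\le\mu\le5/2$ | $4-\mu$ |
| $5/2\le\mu\le11/2$ | $(2\mu+1)/(2\mu-1)$ |
| $\mu\ge11/2$ | $4/5+11/(5\mu)$ |

Bias $O(\lambda^{-3})$ at $0,1,\sqrt2$ forces bias $O(\lambda^{-2+\varepsilon})$ everywhere. The same hypothesis at $0,1,2$, or at any finite set of two or more rational points, forces the exponent $4/5$ and no larger one.

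(iii) Let $s=3$ and let two points be given. A finite variance raises the best exponent from $4/5$ to $4/3$. For any $s>1$, $\sigma_2\to s-1$ as $q\to\infty$. So if all moments of $f$ are finite, any two points give every exponent below $s-1$. The position of the points affects the best exponent only when heavy tails are allowed.
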